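\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Hy}[1]{$(\mathcal{H}_{#1})$}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{exm}{Example}

\begin{document}

\title{Compactness in place of coercivity in Lyapunov theorems\\ for input-to-state stability of time-varying systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-coercive Lyapunov functions whose decay is measured by the function itself and which are positive, uniformly in time, on compact sets that avoid the origin. For time-varying systems that possess such a function and whose bounded trajectories can be continued, we characterize (local) input-to-state stability ((L)ISS) and integral ISS (iISS) by finite-time bounds and asymptotic compactness. For semi-linear equations with a uniformly compact evolution family and a nonlinearity obeying time-uniform bounds, such a function implies LISS. Its global versions imply ISS and iISS if the function is convex and the nonlinearity grows at most linearly in the state. When the linear part generates a $C_0$-semigroup, each of these three implications holds for all admissible nonlinearities if and only if the semigroup is compact for all positive times. The linear growth condition is sharp.
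\end{abstract}

\section*{Introduction}

Input-to-state stability (ISS) \cite{Son89} and integral ISS (iISS) \cite{Son98} bound the state of a system by a decaying term and by the amplitude, respectively the energy, of the input. For ordinary differential equations both properties are equivalent to the existence of suitable Lyapunov functions \cite{SoW95,ASW00}. The infinite-dimensional theory is surveyed in \cite{MiP20}, and a general converse ISS Lyapunov theorem was recently obtained in \cite{BaM26}.

For abstract time-varying systems, Heni, Mironchenko, Wirth, Damak and Hammami \cite[Theorems 2.4 and 2.6]{HMW25} proved that LISS, ISS and iISS follow from the existence of a corresponding Lyapunov function $V$, provided that bounded trajectories can be continued and that $V$ is \emph{coercive}: $V(t,x)\ge\alpha_1(\|x\|)$ for some $\alpha_1\in\Kinf$. Their decay condition for (L)ISS reads
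\begin{equation}\label{eq:I}
\|x\|\ge\kappa_0(\|u\|_{\Uc})\quad\Longrightarrow\quad \dot V_u(t,x)\le-\mu(V(t,x)).
\end{equation}
They also define non-coercive functions satisfying \eqref{eq:I}, but their direct theorems do not apply to them.

\textbf{Non-coercive Lyapunov functions.}
Natural energies are often weaker than the state norm, and hence not coercive. For time-invariant systems, a non-coercive Lyapunov function implies ISS under finite-time bounds on the flow, provided that it dissipates the \emph{norm of the state}, that is, $\mu(V)$ is replaced by $\alpha(\|x\|)$ with $\alpha\in\Kinf$ \cite{MiW18,JMP20}. This is much more than \eqref{eq:I} asks for. Indeed, Mironchenko and Wirth \cite[Section 6]{MiW19} exhibited an exponentially unstable linear system with a positive function obeying $\dot V\le-\mu(V)$. For retarded equations, decay in terms of $V$ is sufficient if $V$ is coercive with respect to the current value of the solution; see \cite{MWCB26} and the references there. We ask for which systems \eqref{eq:I} suffices without such a lower bound.

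\textbf{Contribution.}
We replace coercivity by \emph{definiteness}: $V$ has a positive lower bound, uniformly in time, on each compact set that avoids the origin. For a time-independent $V$ this only means $V(x)>0$ for $x\ne0$. As in \cite{HMW25}, we assume throughout that bounded trajectories can be continued.
\begin{enumerate}
\item Given a definite Lyapunov function, LISS, ISS and iISS are equivalent to finite-time bounds together with an asymptotic compactness property (Theorems~\ref{thm:local} and~\ref{thm:global}). The direct theorems of \cite{HMW25} and the non-coercive theorem of \cite{JMP20} are special cases (Remark~\ref{rem:earlier}).
\item Suppose that finite-time reachability sets are bounded, the undisturbed flow is continuous in the state, and inputs can be switched off. Then coercivity on an arbitrarily small ball suffices for the \emph{global} properties ISS and iISS (Theorem~\ref{thm:ball}).
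\item For semi-linear equations with a uniformly compact evolution family and time-uniform bounds on the nonlinearity, a definite LISS Lyapunov function implies LISS. The analogous statements for ISS and iISS hold for convex $V$ and nonlinearities of linear growth (Theorem~\ref{thm:semi}). They fail for arbitrarily slow superlinear growth (Appendix).
\item If the linear part generates a $C_0$-semigroup on an arbitrary real Banach space, then each of the three implications in item 3 holds for all admissible nonlinearities exactly when the semigroup is compact for all $t>0$ (Theorem~\ref{thm:iff}).
\end{enumerate}

Section~\ref{sec:sys} fixes the system class, and Section~\ref{sec:lf} contains the abstract Lyapunov theorems. Semi-linear equations are treated in Section~\ref{sec:semi}, and the necessity of compactness is proved in Section~\ref{sec:nec}. Section~\ref{sec:ex} gives applications to reaction-diffusion and delay equations, and Section~\ref{sec:concl} concludes.

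\textbf{Notation.}
All spaces are real, $\R_+=[0,\infty)$, and $a^+=\max\{a,0\}$. We write $B_r$ for the closed ball of radius $r$ about $0$ in the state space $X$, and $L(X)$ for the bounded linear operators on $X$. The space $PC(\R_+,U)$ consists of the bounded, right continuous, piecewise continuous functions and carries the supremum norm. The class $\mathcal P$ consists of the continuous functions $\R_+\to\R_+$ that vanish exactly at $0$. Its strictly increasing members form $\K$, and the unbounded members of $\K$ form $\Kinf$. A continuous function $\beta$ is in $\KL$ if $\beta(\cdot,t)\in\K$ for $t\ge0$ and $\beta(r,\cdot)$ decreases strictly to $0$ for $r>0$.

\section{Time-varying systems and asymptotic compactness}\label{sec:sys}

The following class includes the systems of \cite[Definition 1.1]{HMW25}.

\begin{dfn}
A \emph{control system} $\Sigma=(X,\Uc,\phi)$ consists of a normed space $X$, a normed space $\Uc$ of functions from $\R_+$ to a normed space $U$, and a map $\phi$. This map assigns to each $(s,x_0,u)\in\R_+\times X\times\Uc$ a continuous \emph{trajectory} $\phi(\cdot,s,x_0,u):[s,t_m)\to X$, $s<t_m\le\infty$, which starts at $x_0$. For $s\le\tau\le t<t_m$ we require:
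\begin{enumerate}
\item[(i)] if $\tilde u\in\Uc$ agrees with $u$ on $[s,t)$, then $\phi(t,s,x_0,\tilde u)$ exists and equals $\phi(t,s,x_0,u)$;
\item[(ii)] $\phi(t,\tau,\phi(\tau,s,x_0,u),u)=\phi(t,s,x_0,u)$.
\end{enumerate}
The system has the \emph{boundedness-implies-continuation (BIC)} property if every trajectory with $t_m<\infty$ is unbounded.
\end{dfn}

\emph{All control systems below are assumed to have the BIC property.}

In the spirit of \cite{MRH23}, we treat amplitudes and energies together. A \emph{gauge} $N$ is either the norm of $\Uc$ or, when $\Uc=PC(\R_+,U)$, a functional
\[
N_\chi(u)=\int_0^\infty\chi(\|u(\tau)\|)\,d\tau,\qquad \chi\in\K.
\]
An \emph{arc} is the restriction $x$ of a trajectory to a compact interval $[s,t]$, together with its input $u$, where $N(u)<\infty$. Its \emph{length} is $t-s$ and its \emph{end point} is $x(t)$. For a sequence of arcs $x_n$, the intervals are always called $[s_n,t_n]$ and the inputs $u_n$. All the following notions refer to a given gauge.

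\begin{dfn}
The system $\Sigma$ is \emph{$N$-ISS} if there are $\beta\in\KL$ and $\gamma\in\Kinf$ such that every arc satisfies
\begin{equation}\label{eq:ISS}
\|x(t)\|\le\beta(\|x(s)\|,t-s)+\gamma(N(u)).
\end{equation}
It is \emph{$N$-LISS} if, for some $\delta>0$, this holds for all arcs with $\|x(s)\|,N(u)\le\delta$.

The system is \emph{continuous at the equilibrium (CEP)} if for all $\eps,h>0$ there is $\delta>0$ such that arcs of length at most $h$ with $\|x(s)\|,N(u)\le\delta$ lie in $B_\eps$. It has \emph{bounded reachability sets (BRS)} if for every $R>0$ the arcs with $t-s,\|x(s)\|,N(u)\le R$ are uniformly bounded.
\end{dfn}

By BIC, the trajectories covered by \eqref{eq:ISS} or by BRS exist globally. For $N=\|\cdot\|_\Uc$ we obtain the usual ISS and LISS. For $N=N_\chi$ we may replace $u$ by $u\mathbf 1_{[s,t)}$ in \eqref{eq:ISS}, which turns the last term into $\gamma\big(\int_s^t\chi(\|u(\tau)\|)d\tau\big)$ for every $u\in\Uc$. Thus $\Sigma$ is iISS exactly when it is $N_\chi$-ISS for some $\chi$. CEP and BRS are the notions of \cite{MiW18,JMP20}, taken uniformly in the initial time.

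The next definition adapts asymptotic compactness \cite{Lad91} and Rybakowski's admissibility \cite{Ryb87} to systems with inputs. The restriction to inputs dominated by the state is borrowed from \cite{SoW95,BaM26}.

\begin{dfn}
A sequence of arcs is \emph{long} if $t_n-s_n\to\infty$ and both $x_n(s_n)$ and $N(u_n)$ are bounded. For $\kappa\in\Kinf$, it is \emph{$\kappa$-dominated} if
\[
\limsup_{n\to\infty}\Big(\kappa(N(u_n))-\min_{[s_n,t_n]}\|x_n\|\Big)\le0 .
\]
We call the sequence \emph{compact} if $(x_n(t_n))$ has a convergent subsequence. The system is
\begin{enumerate}
\item[(i)] \emph{asymptotically compact (AC)} if, for some $\kappa$, all $\kappa$-dominated long sequences are compact;
\item[(ii)] \emph{conditionally AC} if, for some $\kappa$, all $\kappa$-dominated long sequences with bounded end points are compact;
\item[(iii)] \emph{locally AC} if, for some $\rho>0$, all long sequences in $B_\rho$ with $N(u_n)\to0$ are compact.
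\end{enumerate}
\end{dfn}

Each of these properties implies the next, and $\kappa$ may always be enlarged. The last two are automatic if $\dim X<\infty$.

We need a time-varying variant of the superposition theorems of \cite{MiW18}.

\begin{lem}\label{lem:sup}
Consider the following properties.
\begin{enumerate}
\item[(P1)] For any sequence of arcs, $x_n(s_n)\to0$ and $N(u_n)\to0$ imply $x_n(t_n)\to0$.
\item[(P2)] For some $\rho>0$, every long sequence in $B_\rho$ with $N(u_n)\to0$ satisfies $x_n(t_n)\to0$.
\item[(P3)] There is $\kappa\in\Kinf$ such that, for each $\eps>0$, no long sequence satisfies
\begin{equation}\label{eq:out}
\min_{[s_n,t_n]}\|x_n\|\ge\max\{\eps,\kappa(N(u_n))\}\quad\text{for all }n.
\end{equation}
\end{enumerate}
Then (P1) and (P2) imply $N$-LISS, while (P1), (P3) and BRS imply $N$-ISS.
\end{lem}

\begin{proof}
Let $F(a,\tau,r)$ be the supremum of $\|x(t)\|$ over all arcs with $\|x(s)\|\le a$, $t-s\ge\tau$ and $N(u)\le r$, where $\sup\emptyset=0$. By (P1), $F(a,0,a)\to0$ as $a\to0$. For $\delta\in(0,\infty]$ and $\gamma\in\Kinf$ to be chosen, put
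\[
b(a,\tau)=\sup\big\{(\|x(t)\|-\gamma(N(u)))^+ :\ \|x(s)\|\le\min\{a,\delta\},\ N(u)\le\delta,\ t-s\ge\tau\big\}.
\]
This function is nondecreasing in $a$ and nonincreasing in $\tau$. It suffices to achieve $b(a,0)\le\zeta(a)$ for some $\zeta\in\Kinf$ and $b(a,\tau)\to0$ as $\tau\to\infty$. Indeed, then
\[
\beta(a,\tau)=ae^{-\tau}+\int_1^2\!\!\int_0^1 b\big(\lambda a,(\tau-\theta)^+\big)\,d\theta\,d\lambda
\]
is a $\KL$-majorant of $b$.

Assume (P2). Choose $\delta>0$ with $F(\delta,0,\delta)\le\rho$, and $\zeta\in\Kinf$ with $F(a,0,a)\le\zeta(a)$ on $[0,\delta]$. The nondecreasing function $r\mapsto F(\delta,1/r,r)$ on $(0,\delta]$ tends to $0$ as $r\to0$, so it has a majorant $\gamma\in\Kinf$ with $\gamma\ge\zeta$. Then $b(a,0)\le\zeta(a)$. Arcs with $N(u)\ge1/\tau$ contribute $0$ to $b(a,\tau)$. Hence $b(a,\tau)\le F(\delta,\tau,1/\tau)\to0$.

Assume (P3) and BRS, and let $\delta=\infty$. For $\eps,R>0$ there is $T(\eps,R)$ such that every arc with $\|x(s)\|\le R$ and $\min\|x\|\ge\max\{\eps,\kappa(N(u))\}$ is shorter than $T(\eps,R)$. Consider an arc with $\|x(s)\|,N(u)\le a$, and let $R=\max\{1,a,\kappa(a)\}$. If $\|x(t)\|>R$, the part of the arc after its last visit to $B_R$ is shorter than $T(1,R)$. So BRS gives $F(a,0,a)<\infty$, and there is $\zeta\in\Kinf$ with $F(a,0,a)\le\zeta(a)$ for all $a$. With $\gamma=\zeta\circ\max\{\kappa,\mathrm{id}\}$ we get $b(a,0)\le\zeta(a)$. An arc that starts in $B_a$ and has length at least $T(\eps,a)$ contains a point of norm less than $\max\{\eps,\kappa(N(u))\}$. Restarting there yields $b(a,T(\eps,a))\le\zeta(\eps)$.
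\end{proof}

\section{Definite ISS Lyapunov functions}\label{sec:lf}

Let $D\subset X$ be an open neighborhood of $0$. For a continuous $V:\R_+\times D\to\R_+$ put
\[
\dot V_u(t,x)=\limsup_{h\to0^+}\frac1h\big(V(t+h,\phi(t+h,t,x,u))-V(t,x)\big).
\]

\begin{dfn}\label{def:LF}
Let $V(t,x)\le\alpha_2(\|x\|)$ on $\R_+\times D$ for some $\alpha_2\in\Kinf$, and let $\mu\in\mathcal P$.
\begin{enumerate}
\item[(i)] $V$ is a \emph{LISS Lyapunov function in implication form} if there are $\kappa_0\in\Kinf$ and $r_0>0$ with $B_{r_0}\subset D$ such that \eqref{eq:I} holds whenever $t\ge0$ and $\|x\|,\|u\|_\Uc\le r_0$.
\item[(ii)] $V$ is a \emph{LISS Lyapunov function in level form} if the same is true with the premise of \eqref{eq:I} replaced by $V(t,x)\ge\kappa_0(\|u\|_\Uc)$.
\item[(iii)] In both cases $V$ is called an \emph{ISS Lyapunov function} if $D=X$ and $r_0=\infty$.
\item[(iv)] $V$ is an \emph{iISS Lyapunov function} if $\Uc=PC(\R_+,U)$, $D=X$, and for some $\chi\in\K$ and all $t,x,u$,
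\begin{equation}\label{eq:D}
\dot V_u(t,x)\le-\mu(V(t,x))+\chi(\|u(t)\|).
\end{equation}
\end{enumerate}
We call $V$ \emph{definite} if $\inf\{V(t,x):t\ge0,\ x\in K\}>0$ for every compact $K\subset D\setminus\{0\}$.
\end{dfn}

With a Lyapunov function we always use the gauge $N=\|\cdot\|_\Uc$ in cases (i)--(iii) and $N=N_\chi$ in case (iv). In case (iv) we may enlarge $\chi$, and we set $\kappa_0=\mathrm{id}$. The implication form implies the level form with gain $\alpha_2\circ\kappa_0$. Definiteness is used in the following way:
\begin{equation}\label{eq:def}
y_n\to y\in D\ \text{ and }\ V(t_n,y_n)\to0\quad\Longrightarrow\quad y=0.
\end{equation}

Along arcs we write $v(\tau)=V(\tau,x(\tau))$ and $v_n(\tau)=V(\tau,x_n(\tau))$.

\begin{lem}\label{lem:v}
Let $V$ be a Lyapunov function of any type in Definition~\ref{def:LF}. In the local case consider only arcs in $B_{r_0}$ with $N(u)\le r_0$. There is $\gamma_0\in\Kinf$ such that:
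\begin{enumerate}
\item[(a)] every arc satisfies $v(t)\le v(s)+\gamma_0(N(u))$;
\item[(b)] every long sequence satisfies $\limsup v_n(t_n)\le\gamma_0(\limsup N(u_n))$.
\end{enumerate}
If $V$ is in implication form or is an iISS Lyapunov function, then also:
\begin{enumerate}
\item[(c)] for every long sequence with $\min\|x_n\|\ge\kappa_0(N(u_n))$ there are $\tau_n\in[\frac{s_n+t_n}2,t_n]$ with $v_n(\tau_n)\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
A continuous function with nonpositive upper right Dini derivative is nonincreasing. Hence an iISS Lyapunov function satisfies, along every arc,
\begin{equation}\label{eq:int}
v(t)+\int_s^t\mu(v(\tau))\,d\tau\le v(s)+N(u).
\end{equation}
This gives (a) with $\gamma_0=\mathrm{id}$. For the other types, \eqref{eq:int} holds even without the term $N(u)$ along arcs on which the premise is satisfied. Let $\gamma_0$ be the gain of the level form. Since $v$ cannot increase above the level $\gamma_0(N(u))$, every arc satisfies
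\begin{equation}\label{eq:max}
v(t)\le\max\{v(s),\gamma_0(N(u))\},
\end{equation}
and (a) follows. In particular, along a long sequence all $v_n$ are bounded by one constant $C$.

For (b), put $c=\gamma_0(\limsup N(u_n))$ and suppose that $v_n(t_n)\ge c+2m$ along a subsequence, where $m>0$. For large $n$ we have $\gamma_0(N(u_n))\le c+m$. In the iISS case, \eqref{eq:int} applied to subarcs gives $v_n\ge m$ on $[s_n,t_n]$. In the other cases, \eqref{eq:max} gives $v_n\ge c+2m$ on $[s_n,t_n]$, so the premise holds there. Either way, \eqref{eq:int} shows that $(t_n-s_n)\min_{[m,C]}\mu$ is bounded, which is impossible.

In (c), \eqref{eq:int} holds on the whole arc, so $\int_{s_n}^{t_n}\mu(v_n)$ is bounded. If $\tau_n$ minimizes $\mu(v_n)$ on the second half of $[s_n,t_n]$, then $\mu(v_n(\tau_n))\to0$. As $v_n\le C$, this forces $v_n(\tau_n)\to0$.
\end{proof}

\begin{thm}\label{thm:local}
Let $\Sigma$ have a definite Lyapunov function of any type in Definition~\ref{def:LF}. Then $\Sigma$ is $N$-LISS if and only if it is CEP and locally AC.
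\end{thm}

\begin{proof}
The local estimate \eqref{eq:ISS} implies CEP and (P2), and (P2) implies local AC.

Conversely, let $\Sigma$ be CEP and locally AC. We may assume $\rho\le r_0$. Take a long sequence in $B_\rho$ with $N(u_n)\to0$. By Lemma~\ref{lem:v}(b), $v_n(t_n)\to0$. Every subsequence of the end points has a convergent subsequence, whose limit is $0$ by \eqref{eq:def}. This proves (P2).

Suppose that (P1) fails. Stopping the offending arcs when they first reach a small sphere, we obtain $\eps\in(0,\rho]$ and arcs in $B_\eps$ with $x_n(s_n)\to0$, $N(u_n)\to0$ and $\|x_n(t_n)\|=\eps$. By CEP their lengths tend to infinity, which contradicts (P2). Now Lemma~\ref{lem:sup} applies.
\end{proof}

A definite function need not be radially unbounded, so its decay does not by itself keep trajectories bounded. We will exclude escape to infinity by a connectedness argument, akin to the one behind Zubov's description of domains of attraction (see \cite{Hah67}). For this we use the following assumption.

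\begin{description}
\item[\Hy0] For $t\ge s\ge0$, the map $x\mapsto\phi(t,s,x,0)$ is continuous on its domain. For $u\in\Uc$ and $\tau\ge0$ we have $u\mathbf 1_{[0,\tau)}\in\Uc$ and $\|u\mathbf 1_{[0,\tau)}\|_\Uc\le\|u\|_\Uc$.
\end{description}

\begin{lem}\label{lem:conn}
Assume \Hy0, BRS, and $\phi(t,s,0,0)=0$ for all $t\ge s$. Let $\rho>0$, and suppose that no long sequence with zero inputs has all its end points on the sphere $\|x\|=\rho$. Then every trajectory with zero input eventually stays in $B_\rho$.
\end{lem}

\begin{proof}
Fix $R>0$. By hypothesis there is $T$ such that $\phi(t,s,B_R,0)$ misses the sphere whenever $t-s\ge T$. This set is connected and contains $0$. It therefore lies in $B_\rho$.
\end{proof}

\begin{thm}\label{thm:global}
Let $\Sigma$ have a definite ISS Lyapunov function in implication form, or a definite iISS Lyapunov function. Then the following are equivalent:
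\begin{enumerate}
\item[(i)] $\Sigma$ is $N$-ISS;
\item[(ii)] $\Sigma$ is CEP, BRS and AC.
\end{enumerate}
Under \Hy0 they are also equivalent to:
\begin{enumerate}
\item[(iii)] $\Sigma$ is CEP, BRS and conditionally AC.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (i). Then CEP and BRS are clear. For a $2\gamma$-dominated long sequence, \eqref{eq:ISS} gives $\|x_n(t_n)\|\le\frac12\|x_n(t_n)\|+o(1)$, so the end points tend to $0$. Thus (ii) and (iii) hold.

Now assume either (ii), or (iii) and \Hy0. Enlarge the function $\kappa$ from the compactness property so that $\kappa\ge\kappa_0$. Theorem~\ref{thm:local} yields (P1), so by Lemma~\ref{lem:sup} it remains to prove (P3).

\textbf{Step 1.} Suppose that a long sequence satisfies \eqref{eq:out}, and denote the right-hand side of \eqref{eq:out} by $\varrho_n$. The numbers $\varrho_n$ are bounded. By Lemma~\ref{lem:v}(c) we may shorten the arcs so that the sequence is still long and $v_n(t_n)\to0$. It is $\kappa$-dominated. Under (ii), a subsequence of its end points converges to a point of norm at least $\eps$. This contradicts \eqref{eq:def} and settles case (ii).

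\textbf{Step 2.} Under (iii) and \Hy0, we first show that all trajectories with zero input tend to $0$. By CEP, the origin is an equilibrium. Consider a long sequence with zero inputs whose end points have a fixed norm $\rho>0$. It would be compact, and $V$ would tend to $0$ at its end points by Lemma~\ref{lem:v}(b). This is excluded by \eqref{eq:def}. Hence Lemma~\ref{lem:conn} applies to every $\rho>0$.

\textbf{Step 3.} Return to the arcs of Step 1, and replace $u_n$ by $\tilde u_n=u_n\mathbf 1_{[0,t_n)}$. The resulting trajectory $\tilde x_n$ is global, agrees with $x_n$ on $[s_n,t_n]$, and is a trajectory with zero input afterwards. By Step 2 there is a first time $t_n'\ge t_n$ with $\|\tilde x_n(t'_n)\|=\varrho_n$. On $[s_n,t_n']$ we have
\[
\|\tilde x_n\|\ge\varrho_n\ge\kappa(N(\tilde u_n)).
\]
So these arcs form a $\kappa$-dominated long sequence with bounded end points, which is compact by (iii). Lemma~\ref{lem:v}(a) with zero input gives $V(t_n',\tilde x_n(t_n'))\le v_n(t_n)\to0$. Since $\varrho_n\ge\eps$, this again contradicts \eqref{eq:def}.
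\end{proof}

The next result has no compactness hypothesis. Outside a small ball, the only lower bound assumed on $V$ is $V\ge0$.

\begin{thm}\label{thm:ball}
Let $V$ be an ISS Lyapunov function in implication form or an iISS Lyapunov function, and let $\Sigma$ satisfy \Hy0 and BRS. If there are $\rho>0$ and $\alpha_1\in\K$ with $V(t,x)\ge\alpha_1(\|x\|)$ for all $t\ge0$ and $x\in B_\rho$, then $\Sigma$ is $N$-ISS.
\end{thm}

\begin{proof}
\textbf{Step 1.} With zero input, $V$ is nonincreasing along trajectories. It therefore vanishes along the trajectory starting at $0$, which by continuity cannot leave $0$. By Lemma~\ref{lem:v}(b), the hypothesis of Lemma~\ref{lem:conn} holds for the given $\rho$. So every trajectory with zero input that starts outside $B_\rho$ meets the sphere $\|x\|=\rho$. Monotonicity of $V$ along this trajectory gives
\begin{equation}\label{eq:low}
V(t,x)\ge\alpha_1(\min\{\|x\|,\rho\})\qquad\text{for all }t\ge0,\ x\in X.
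\end{equation}

\textbf{Step 2.} By \eqref{eq:low}, $V$ is definite, and Lemma~\ref{lem:v}(a) implies CEP. To prove AC, take a $2\kappa_0$-dominated long sequence. If $N(u_n)\ge c>0$ along a subsequence, then eventually $\min\|x_n\|\ge\kappa_0(N(u_n))\ge\kappa_0(c)$ along it, and Lemma~\ref{lem:v}(c) contradicts \eqref{eq:low}. Hence $N(u_n)\to0$, and $x_n(t_n)\to0$ by Lemma~\ref{lem:v}(b) and \eqref{eq:low}. Thus condition (ii) of Theorem~\ref{thm:global} holds.
\end{proof}

In particular, radial unboundedness is superfluous for forward complete ordinary differential equations.

\begin{cor}\label{cor:ode}
Let $f:\R^n\times\R^m\to\R^n$ be locally Lipschitz, and let $\dot x=f(x,u)$ be forward complete for all measurable, locally essentially bounded inputs. Take $\Uc=PC(\R_+,\R^m)$, and let $V\in C(\R^n,\R_+)$ vanish exactly at $0$. If \eqref{eq:I} holds for all $x$ and $u$, the system is ISS. If \eqref{eq:D} holds, it is iISS.
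\end{cor}

\begin{proof}
By Angeli and Sontag \cite{AnS99}, forward completeness yields a smooth proper $P:\R^n\to\R_+$ and $\sigma\in\Kinf$ with $\nabla P(x)\cdot f(x,w)\le P(x)+\sigma(|w|)$ for all $x,w$. This gives BRS for the supremum norm and for $N_\chi$ with $\chi\ge\sigma$. Assumption \Hy0 is standard, and the required bounds on $V$ follow from compactness of balls. Apply Theorem~\ref{thm:ball}.
\end{proof}

\begin{rem}\label{rem:earlier}
The earlier direct theorems follow without \Hy0.

(a) Let $V$ be coercive. In the local case, Lemma~\ref{lem:v}(a),(b) give CEP and local AC. In the global case, Lemma~\ref{lem:v}(a) gives BRS, and Step 2 in the proof of Theorem~\ref{thm:ball} applies. This recovers \cite[Theorem 2.4]{HMW25}. For coercive $V$, a dissipation term $\eta(\|x\|)$ with $\eta\in\mathcal P$ dominates $\mu(V)$, where $\mu(a)=\min\{\eta(r):\alpha_2^{-1}(a)\le r\le\alpha_1^{-1}(a)\}$. So we also recover the iISS part of \cite[Theorem 2.6]{HMW25}. Its ISS part is deduced there from Theorem 2.4.

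(b) The theorem of \cite{JMP20} assumes CEP, BRS and a time-independent definite $V$ with $\dot V_u\le-\alpha(\|x\|)+\sigma(\|u\|_\Uc)$, where we may take $\alpha,\sigma\in\Kinf$. Then \eqref{eq:I} holds with $\kappa_0=\alpha^{-1}\circ2\sigma$ and $\mu=\frac12\alpha\circ\alpha_2^{-1}$. A $2\kappa_0$-dominated long sequence must satisfy $N(u_n)\to0$, since otherwise $V$ would decrease at a fixed rate for arbitrarily long times. Then $v_n(t_n-1)\to0$, hence $\int_{t_n-1}^{t_n}\alpha(\|x_n\|)\to0$, and CEP gives $x_n(t_n)\to0$. So the system is AC and Theorem~\ref{thm:global} applies.
\end{rem}

\begin{rem}
Three natural relaxations are impossible.

(a) Positivity of $V$ must be uniform in time: consider $\dot x=x$ and $V(t,x)=e^{-3t}x^2$.

(b) BRS cannot be omitted from Theorem~\ref{thm:ball}. Take a simply connected planar domain that contains $0$ and is not star-shaped about $0$. Transport $\dot y=-y$ and $|y|^2$ to $\R^2$ by a diffeomorphism fixing $0$. The result satisfies $\dot V=-2V$ and has finite escape times.

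(c) In \eqref{eq:D}, $\mu(V)$ cannot be replaced by $\eta(\|x\|)$ with $\eta\in\mathcal P$, which is the form used in \cite[Definition 2.5]{HMW25}. This is shown by the classical Barbashin--Krasovskii example (see \cite{Hah67}). With $p=1+x_1^2$, let
\[
\dot x_1=-6x_1p^{-2}+2x_2,\qquad \dot x_2=-2(x_1+x_2)p^{-2},\qquad V=x_1^2p^{-1}+x_2^2 .
\]
The vector field has linear growth and $\dot V=-12x_1^2p^{-4}-4x_2^2p^{-2}$. Nevertheless, the set $\{x_1>\sqrt2,\ (x_1-\sqrt2)x_2\ge2\}$ is forward invariant.
\end{rem}

\section{Semi-linear equations with compact evolution families}\label{sec:semi}

Let $X$ and $U$ be Banach spaces and $\Uc=PC(\R_+,U)$. We consider
\begin{equation}\label{eq:semi}
\dot x(t)=A(t)x(t)+\Psi(t,x(t),u(t))
\end{equation}
under the following assumptions.

\begin{description}
\item[\Hy1] The family $\{A(t)\}$ generates a strongly continuous evolution family $\{W(t,s)\}_{t\ge s\ge0}$. The map $\Psi:\R_+\times X\times U\to X$ is continuous, and Lipschitz in $x$ on bounded subsets of its domain.
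\item[\Hy2] There are a nondecreasing $\ell:\R_+\to\R_+$ and $\sigma\in\K$ such that
\[
\|\Psi(t,x,w)\|\le\ell(\|x\|)\big(\|x\|+(1+\|x\|)\sigma(\|w\|)\big),\qquad t\ge0,\ x\in X,\ w\in U.
\]
\item[\Hy3] $W$ is \emph{uniformly compact}: there is $M\ge1$ with $\|W(t,s)\|\le M$ for $t-s\le1$, and for each $h\in(0,1]$ the set $K_h=\bigcup_{s\ge0}W(s+h,s)B_1$ is relatively compact.
\end{description}

Under \Hy1, the mild solutions, that is, the continuous solutions of
\begin{equation}\label{eq:mild}
x(t)=W(t,s)x(s)+\int_s^tW(t,\tau)\Psi(\tau,x(\tau),u(\tau))\,d\tau,
\end{equation}
define a control system with the BIC property; see \cite[Theorem 6.1.4]{Paz83} and \cite[Section 3.1]{HMW25}. We speak of \emph{linear growth} if $\ell$ is bounded. This includes bilinear terms. For a $C_0$-semigroup, \Hy3 means compactness for all $t>0$.

In this section $N$ is the supremum norm, or $N_\chi$ with $\chi\ge\sigma^2$. In both cases, using the Cauchy--Schwarz inequality in the second, $N(u)\le r$ implies
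\[
\int_s^{s+h}\sigma(\|u(\tau)\|)\,d\tau\le q(h,r):=h\sigma(r)+\sqrt{hr}.
\]

\begin{lem}\label{lem:cpt}
Assume \Hy1--\Hy3.
\begin{enumerate}
\item[(a)] System \eqref{eq:semi} is CEP. If $\ell$ is bounded, it is BRS.
\item[(b)] Let $x_n$ be arcs of length $1$ and let $m_n\ge\max\{1,\max\|x_n\|\}$. If $N(u_n)$ and $\ell(m_n)$ are bounded, then $\{x_n(t_n)/m_n\}$ is relatively compact.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Consider an arc of length at most $h$ with $N(u)\le r$. On its interval, $\|W\|\le M_h:=M^{h+1}$. As long as the arc stays in $B_1$, \eqref{eq:mild} and Gronwall's inequality give
\[
\|x(t)\|\le M_h\big(\|x(s)\|+2\ell(1)q(h,r)\big)e^{M_h\ell(1)h},
\]
which implies CEP. If $\ell\le L$, then $\|\Psi(t,x,w)\|\le L(1+\|x\|)(1+\sigma(\|w\|))$. Gronwall's inequality now gives $1+\|x(t)\|\le M_h(1+\|x(s)\|)e^{M_hL(h+q(h,r))}$, which implies BRS.

(b) Let $N(u_n)\le r$ and $\ell(m_n)\le L$. Along $x_n$ we have $\|\Psi\|\le Lm_n(1+2\sigma(\|u_n(\tau)\|))$. Applying \eqref{eq:mild} on $[t_n-h,t_n]$ yields
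\[
\operatorname{dist}\big(x_n(t_n)/m_n,K_h\big)\le ML\big(h+2q(h,r)\big),\qquad h\in(0,1].
\]
The right-hand side tends to $0$ with $h$, so the set in question is totally bounded.
\end{proof}

\begin{thm}\label{thm:semi}
Assume \Hy1--\Hy3, and let $V$ be definite.
\begin{enumerate}
\item[(a)] If $V$ is a LISS Lyapunov function in level or implication form, then \eqref{eq:semi} is LISS.
\item[(b)] Let $\ell$ be bounded, and let $V(t,\lambda x)\le\lambda V(t,x)$ for $\lambda\in[0,1]$, as is the case if $V$ is convex in $x$. If $V$ is an ISS Lyapunov function in level or implication form, then \eqref{eq:semi} is ISS. If $V$ is an iISS Lyapunov function, then \eqref{eq:semi} is iISS.
\end{enumerate}
\end{thm}

\begin{proof}
In the iISS case enlarge $\chi$ so that $\chi\ge\sigma^2$. By Lemma~\ref{lem:cpt}, used with constant $m_n$, the system is CEP and every uniformly bounded long sequence is compact. Theorem~\ref{thm:local} gives (a), as well as (P1) in the situation of (b). In that situation BRS also holds, so by Lemma~\ref{lem:sup} it remains to prove (P3).

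\textbf{Step 1.} We claim that for $r,c>0$ there is $S(r,c)>0$ such that every arc on $[t-1,t]$ with $N(u)\le r$ and $v(t)\le c$ satisfies
\begin{equation}\label{eq:half}
\|x(t)\|\le\max\Big\{S(r,c),\ \tfrac12\max_{[t-1,t]}\|x\|\Big\}.
\end{equation}
We argue as in the proof of Ehrling's lemma. If the claim fails, there are such arcs with $m_n:=\max\|x_n\|\to\infty$ and $\|x_n(t_n)\|>m_n/2$. By Lemma~\ref{lem:cpt}(b), a subsequence of $y_n=x_n(t_n)/m_n$ has a nonzero limit. But $V(t_n,y_n)\le c/m_n\to0$, contrary to \eqref{eq:def}.

\textbf{Step 2.} Consider the arcs with $\|x(s)\|,N(u)\le R$. By Lemma~\ref{lem:v}(a), they satisfy $v\le c:=\alpha_2(R)+\gamma_0(R)$. If the maximum of $\|x\|$ is attained by time $s+1$, it is bounded by BRS. Otherwise it is at most $S(R,c)$, by \eqref{eq:half}. Thus every long sequence is uniformly bounded, and hence compact. With Lemma~\ref{lem:v}(b) and \eqref{eq:def} we obtain
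\begin{equation}\label{eq:zero}
x_n(t_n)\to0\quad\text{for every long sequence with }N(u_n)\to0 .
\end{equation}

\textbf{Step 3.} For $r>0$, let $a(r)$ be the supremum of $\limsup\|x_n(t_n)\|$ over all long sequences with $N(u_n)\le r$. Take such a sequence, let $C$ be a uniform bound for it, and fix $k\in\mathbb N$. Lemma~\ref{lem:v}(b), applied to the arcs stopped at a maximum point of $v_n$ in $[t_n-k,t_n]$, shows that $v_n\le\gamma_0(r)+1$ on this interval for large $n$. Applying \eqref{eq:half} $k$ times gives
\[
\|x_n(t_n)\|\le\max\{S(r,\gamma_0(r)+1),\,2^{-k}C\}.
\]
As $k$ is arbitrary, $a(r)\le S(r,\gamma_0(r)+1)<\infty$.

The function $a$ is nondecreasing, and we claim that $a(r)\to0$ as $r\to0$. Otherwise there is $\eps>0$ such that, for each $k$, some long sequence with $N(u_n)\le1/k$ has all its end points outside $B_\eps$. Stopping its arcs at $t_n-k$ gives a long sequence again, so $\|x_n(t_n-k)\|\le a(1)+1$ for large $n$. For each $k$ we thus find an arc of length $k$ that starts in $B_{a(1)+1}$, ends outside $B_\eps$, and has $N(u)\le1/k$. These arcs contradict \eqref{eq:zero}.

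\textbf{Step 4.} Choose $\kappa\in\Kinf$ with $\kappa(r)>a(2r)$ for $r>0$. Suppose that a long sequence satisfies \eqref{eq:out}, and pass to a subsequence with $N(u_n)\to r$. The case $r=0$ contradicts \eqref{eq:zero}. If $r>0$, then $\kappa(r)\le\limsup\|x_n(t_n)\|\le a(2r)$, which is also impossible. This proves (P3).
\end{proof}

Linear growth cannot be relaxed in (b), even if BRS is assumed and $V$ is quadratic. This is shown in the Appendix.

\section{Lyapunov criteria for compactness of semigroups}\label{sec:nec}

We now prove that, for a constant linear part, \Hy3 is exactly what Theorem~\ref{thm:semi} needs. The instability found for one bounded generator in \cite{MiW19} can be produced by a bounded perturbation of any generator whose semigroup is non-compact at some positive time.

\begin{thm}\label{thm:iff}
Let $A$ generate a $C_0$-semigroup $(e^{tA})_{t\ge0}$ on a Banach space $X$, and consider \eqref{eq:semi} with $A(t)\equiv A$. Call $\Psi$ admissible if \Hy1 and \Hy2 hold. The following statements are equivalent.
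\begin{enumerate}
\item[(i)] $e^{tA}$ is compact for every $t>0$.
\item[(ii)] For every admissible $\Psi$, the existence of a definite LISS Lyapunov function in implication form implies LISS.
\item[(iii)] For every admissible $\Psi$ of linear growth, the existence of a definite ISS Lyapunov function in implication form that is convex in $x$ implies ISS.
\item[(iv)] For every admissible $\Psi$ of linear growth, the existence of a definite iISS Lyapunov function that is convex in $x$ implies iISS.
\item[(v)] Whenever $B\in C(\R_+,L(X))$ is bounded and some continuous norm $V$ on $X$ satisfies $\dot V\le-\frac12V$ along $\dot x=Ax+B(t)x$, all solutions of this equation are bounded.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem~\ref{thm:semi}, (i) implies (ii), (iii) and (iv). Each of these implies (v). Indeed, a norm as in (v) is a definite convex Lyapunov function of every type, and for a linear equation local boundedness of solutions extends to all solutions by scaling.

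It remains to refute (v) if (i) fails. Choose $\omega\in\R$ and $M\ge1$ such that $T(t)=e^{-\omega t}e^{tA}$ satisfies $\|T(t)\|\le Me^{-2t}$. Choose $\tau>0$ such that $T(2\tau)$ is not compact. Then there are $\delta>0$ and $y_k\in B_{1/2}$ with
\begin{equation}\label{eq:sep}
\|T(2\tau)(y_j-y_k)\|\ge\delta\qquad(j\ne k).
\end{equation}
Let $Y$ be the closed linear span of $\{T(r)y_k:r\ge0,\ k\in\mathbb N\}$. It is separable and $T$-invariant. We will construct a perturbation that repeatedly amplifies the state and moves it to directions in $Y$ on which $V$ is much smaller.

\textbf{Step 1: decaying seminorms.} Let $X^\odot$ be the set of $f\in X^*$ for which $r\mapsto T(r)^*f$ is norm continuous. We first note:
\begin{equation}\label{eq:norming}
\text{for each }y\ne0\text{ there is }f\in X^\odot\text{ with }f(y)=1\text{ and }\|f\|\le2M/\|y\|.
\end{equation}
To see this, take $g\in X^*$ with $\|g\|=1$ and $g(y)=\|y\|$, and put $g^h(x)=\frac1h\int_0^hg(T(r)x)\,dr$. Then $\|g^h\|\le M$, the map $r\mapsto T(r)^*g^h$ is Lipschitz, and $g^h(y)\ge\|y\|/2$ for small $h$. Take $f=g^h/g^h(y)$.

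For $f\in X^\odot$ define the seminorms
\[
p_f(x)=\sup_{r\ge0}e^r|f(T(r)x)|\le M\|f\|\|x\|,\qquad
d(x)=\sup_{r\ge0}e^r\operatorname{dist}(T(r)x,Y)\le M\|x\|.
\]
The seminorm $d$ vanishes exactly on $Y$. Both $p=p_f$ and $p=d$ satisfy
\begin{equation}\label{eq:decay}
p(T(r)x)\le e^{-r}p(x),\qquad r\ge0,\ x\in X.
\end{equation}
Call a seminorm $p$ \emph{precompact} if every bounded sequence in $X$ has a $p$-Cauchy subsequence. The curve $r\mapsto e^rT(r)^*f$ is continuous and tends to $0$, so its range is relatively compact in $X^*$. By the Arzel\`a--Ascoli theorem, $p_f$ is precompact.

Let $(w_k)_{k\ge1}$ be dense in the unit sphere of $Y$, and choose $g_k\in X^\odot$ with $g_k(w_k)=1$ and $\|g_k\|\le2M$. These functionals separate the points of $Y$. So $p_0=\sum_k2^{-k}p_{g_k}$ is a continuous seminorm that is positive on $Y\setminus\{0\}$. It satisfies \eqref{eq:decay}, and it is precompact by a diagonal argument.

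\textbf{Step 2: the norm $V$.} Put $F=2M/\delta$ and $c=16M^2F+8M$. Fix a continuous $b:[0,\tau]\to\R_+$ with $b(0)=b(\tau)=0$ and $\int_0^\tau b=c$. Choose $\theta\in(0,\frac12]$ so small that
\begin{equation}\label{eq:theta}
c\theta\le\ln2,\qquad (1+2MF)\,\theta\max b\le\tfrac12 .
\end{equation}
Suppose that $n\ge1$ and that precompact seminorms $p_0,\dots,p_{n-1}$ have been defined. Then $\sum_{m<n}\theta^mp_m$ is precompact. By \eqref{eq:sep}, a suitable difference $e_n=y_j-y_k\in Y$ satisfies
\begin{equation}\label{eq:en}
\|e_n\|\le1,\qquad\|T(2\tau)e_n\|\ge\delta,\qquad\sum_{m<n}\theta^mp_m(e_n)\le\theta^n .
\end{equation}
By \eqref{eq:norming} choose $f_n\in X^\odot$ with $f_n(T(2\tau)e_n)=1$ and $\|f_n\|\le F$, and set $p_n=p_{f_n}$. This completes the recursion. Now
\[
V=d+\sum_{m\ge0}\theta^mp_m
\]
is a continuous norm on $X$ that satisfies \eqref{eq:decay}. Since $d(e_n)=0$ and $p_m(e_n)\le MF$ for $m\ge1$, \eqref{eq:en} gives
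\begin{equation}\label{eq:Ven}
V(e_n)\le(1+2MF)\theta^n,\qquad p_n(e_{n+1})\le\theta .
\end{equation}

\textbf{Step 3: the perturbation.} For $t=(n-1)\tau+r$, with $n\ge1$ and $r\in[0,\tau]$, define
\[
C(t)x=b(r)\,f_n(T(\tau-r)x)\,T(r)e_{n+1},\qquad B(t)=C(t)-\omega I .
\]
The map $B$ is bounded. It is norm continuous, because $f_n\in X^\odot$ and $b$ vanishes at $0$ and $\tau$. The mild solutions of $\dot x=Ax+B(t)x$ are the solutions of
\begin{equation}\label{eq:pert}
x(t)=T(t-s)x(s)+\int_s^tT(t-t')C(t')x(t')\,dt' .
\end{equation}
We have $|f_n(T(\tau-r)x)|\le p_n(x)\le\theta^{-n}V(x)$. Together with \eqref{eq:decay}, \eqref{eq:Ven} and \eqref{eq:theta}, this yields
\[
V(C(t)x)\le(\max b)\,\theta^{-n}V(x)\,(1+2MF)\theta^{n+1}\le\tfrac12V(x).
\]
By \eqref{eq:pert}, $x(t+h)=T(h)x(t)+hC(t)x(t)+o(h)$. Hence $V(x(t+h))\le(e^{-h}+\frac h2)V(x(t))+o(h)$, that is, $\dot V\le-\frac12V$.

\textbf{Step 4: an unbounded solution.} Consider the solution with $x(0)=T(\tau)e_1$, and put
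\[
\xi_n=x((n-1)\tau),\qquad z_n=f_n(T(\tau)\xi_n),\qquad \nu_n=f_n(T(\tau)e_{n+1}).
\]
Substitution in \eqref{eq:pert} shows that $x((n-1)\tau+r)=T(r)(\xi_n+a(r)e_{n+1})$ for $r\in[0,\tau]$, where $a$ solves $a'(r)=b(r)(z_n+\nu_na(r))$ with $a(0)=0$. Thus $a(\tau)=c_nz_n$ with $c_n=\int_0^ce^{\nu_n\lambda}d\lambda$. By \eqref{eq:Ven} we have $|\nu_n|\le\theta$, so \eqref{eq:theta} gives $c_n\ge c/2=8M^2F+4M$. Moreover,
\[
\xi_{n+1}=T(\tau)\xi_n+c_nz_nT(\tau)e_{n+1},\qquad z_{n+1}=f_{n+1}(T(2\tau)\xi_n)+c_nz_n .
\]
We claim that $z_n\ge2^{n-1}$ and $\|\xi_n\|\le4Mz_n$. For $n=1$ this holds because $z_1=1$ and $\|\xi_1\|\le M$. If it holds for $n$, then
\begin{align*}
z_{n+1}&\ge(c_n-4M^2F)z_n\ge\tfrac12c_nz_n\ge2z_n,\\
\|\xi_{n+1}\|&\le(4M^2+Mc_n)z_n\le2Mc_nz_n\le4Mz_{n+1}.
\end{align*}
This proves the claim. Hence $\|\xi_n\|\ge z_n/(MF)\to\infty$, and (v) fails.
\end{proof}

\section{Examples}\label{sec:ex}

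\subsection{Reaction-diffusion systems in the maximum norm}

Let $\mathbb T^d=\R^d/\mathbb Z^d$ and $X=U=C(\mathbb T^d,\R^m)$, with $\|x\|=\max_z|x(z)|$. Consider
\begin{equation}\label{eq:rd}
\partial_tx=\Lambda(t)\Delta x+f(t,z,x)+u(t,z),\qquad z\in\mathbb T^d,
\end{equation}
where $\Lambda(t)$ is a diagonal matrix with continuous entries bounded below by $\nu>0$. Let $f(t,z,y)$ be continuous, and Lipschitz in $y$ on bounded sets uniformly in $(t,z)$. Assume that
\[
f(t,z,0)=0,\qquad f(t,z,y)\cdot y\le-\vartheta(|y|^2)
\]
for some convex $\vartheta\in\Kinf$. The operator $W(t,s)$ acts on the $i$th component as the heat semigroup at time $\int_s^t\Lambda_{ii}\ge\nu(t-s)$. Therefore $K_h\subset e^{\nu h\Delta}B_{\sqrt m}$, and \Hy1--\Hy3 hold.

The function $V(x)=\int_{\mathbb T^d}|x|^2dz$ is definite and convex. Since $W$ is contractive in $L^2$, \eqref{eq:mild} and Jensen's inequality give
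\[
\dot V_u(t,x)\le2\int_{\mathbb T^d}x\cdot\big(f(t,z,x)+u(t,z)\big)\,dz\le-2\vartheta(V)+2\sqrt V\,\|u\|_\Uc .
\]
By convexity, $a\mapsto\vartheta(a)/(2\sqrt a)$ is of class $\Kinf$. Taking its inverse as $\kappa_0$, we see that $V$ is an ISS Lyapunov function in level form with $\mu=\vartheta$. By Theorem~\ref{thm:semi}, system \eqref{eq:rd} is LISS in the maximum norm. It is ISS if also $|f(t,z,y)|\le L|y|$ for some $L$. An instance of the latter case is
\[
f(t,z,y)=J(t,z)y-\frac{|y|^2y}{1+|y|^2},\qquad \vartheta(a)=\frac{a^2}{1+a},
\]
with $J$ bounded, continuous and skew-symmetric.

For $d\ge2$ there are smooth $x$ with $\|x\|=1$ and arbitrarily small $H^1$-norm. For these, both $V(x)$ and $|\dot V_0(t,x)|$ are arbitrarily small at any fixed $t$. So $V$ is neither coercive, as required in \cite{HMW25}, nor does it dissipate the state norm, as required in \cite{JMP20}.

\subsection{Retarded equations}

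Let $X=C([-h,0],\R^n)$ and $\Uc=PC(\R_+,\R^m)$. Consider $\dot y(t)=f(t,y_t,u(t))$, where $f$ has the regularity of $\Psi$ in \Hy1 and obeys the bound in \Hy2. This is a control system with the BIC property. Since $\|y_t\|\le\|y_s\|+\int_s^t|f(\tau,y_\tau,u(\tau))|\,d\tau$, Gronwall's inequality gives CEP.

Take an arc in $B_1$ of length at least $h$ with $\|u\|_\Uc\le1$. Its end point is a Lipschitz function with constant $\ell(1)(1+2\sigma(1))$. By the Arzel\`a--Ascoli theorem, the system is locally AC. So Theorem~\ref{thm:local} shows that every definite LISS Lyapunov--Krasovskii functional in level form implies LISS. The customary lower bound $V(t,\varphi)\ge\alpha_1(|\varphi(0)|)$ is not needed.

\section{Conclusion}\label{sec:concl}

In the direct Lyapunov theorems for LISS, ISS and iISS, coercivity can be replaced by definiteness together with properties of the flow that are also necessary. For semi-linear equations with a constant linear part, the resulting theorems hold for all admissible nonlinearities exactly when the semigroup is compact for positive times. Here the global statements concern convex Lyapunov functions and linear growth. For a time-dependent linear part we have proved only that uniform compactness is sufficient. We leave open the exact condition in that case, and also whether the counterexample in Theorem~\ref{thm:iff} can always be made time-invariant by allowing nonlinear perturbations.

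\section*{Appendix}

\begin{exm}
Let $g:\R_+\to\R_+$ be nondecreasing, Lipschitz and unbounded. It may grow arbitrarily slowly. We construct a time-invariant BRS system that satisfies \Hy1--\Hy3 with $\ell=4+g$, has a definite quadratic function with $\dot V\le-V$, and has an unbounded solution.

Let $X$ be the space of square summable sequences $(x_n)_{n\ge0}$. Put $\varrho=3/e>1$, $\lambda_n=g(\varrho^n/4)$ and $x_{-1}=0$. Define
\[
(Ax)_n=-\lambda_nx_n,\qquad \Psi(x)_n=3x_{n-1}-x_n+\min\{\lambda_n,g(\|x\|)\}\,x_n .
\]
Since $\lambda_n\to\infty$, the semigroup is compact for $t>0$. The map $\Psi$ is Lipschitz on bounded sets and satisfies $\|\Psi(x)\|\le(4+g(\|x\|))\|x\|$. The coordinates of a mild solution obey
\[
\dot x_n=3x_{n-1}-x_n-d_n(t)x_n,\qquad d_n(t)=\big(\lambda_n-g(\|x(t)\|)\big)^+ .
\]
Let $V(x)=\sum_n36^{-n}x_n^2$. For each $k$, the Cauchy--Schwarz inequality gives
\[
\frac d{dt}\sum_{n\le k}x_n^2\le4\sum_{n\le k}x_n^2,\qquad
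\frac d{dt}\sum_{n\le k}36^{-n}x_n^2\le-\sum_{n\le k}36^{-n}x_n^2 .
\]
Integrating and letting $k\to\infty$, we obtain $\|x(t)\|\le e^{2t}\|x(0)\|$ and $V(x(t))\le e^{-t}V(x(0))$. So the system is BRS and $\dot V\le-V$.

The solution with $x(0)=(1,0,0,\dots)$ has nonnegative coordinates. We show by induction that $x_n(n)\ge\varrho^n$. This is clear for $n=0$, so assume it for some $n$. As long as $t\in[n,n+1]$ and $x_n(t)\ge\varrho^{n+1}/4$, we have $d_n(t)=d_{n+1}(t)=0$, and therefore
\[
x_n(t)\ge e^{n-t}\varrho^n\ge\varrho^{n+1}/3 .
\]
By continuity, this persists on all of $[n,n+1]$. Consequently
\[
x_{n+1}(n+1)\ge\int_n^{n+1}e^{t-n-1}\,3e^{n-t}\varrho^n\,dt=\varrho^{n+1}.
\]
The solution is unbounded. The system is thus neither ISS nor iISS, although it is LISS by Theorem~\ref{thm:semi}(a).
\end{exm}

\end{document}
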